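# Extension of firmly nonexpansive mappings and the optimal rate for generalized variational inequalities in $L_p$, $p>2$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $2<p<\infty$. We study the generalized variational inequality over a closed convex set that need not be a sunny nonexpansive retract. The operator $A$ may be evaluated anywhere in the space, $I-A$ is a $\rho$-contraction, and a solution of norm at most one is assumed to exist. We show that the best error bound after $N$ evaluations, valid for all such problems in all $L_p$ spaces, is exactly $\min\{1,\rho\Gamma_p\}^N$. Here $\Gamma_p>1$ is the sharp constant for extending firmly nonexpansive mappings to one more point. We give a variational formula for it and prove that $\Gamma_4=\frac14(4^{4/3}-1)(4^{4/3}-4)^{-1/4}$. If $\rho\Gamma_p>1$, some polytopes in $\ell_p^n$ require exponentially many evaluations.

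**MSC:** 47H06; 47H09; 47J25; 65Y20

**Keywords:** generalized variational inequalities; sunny nonexpansive retraction; firmly nonexpansive mappings; lower bounds; Banach spaces

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a smooth real Banach space $E$ with normalized duality mapping $J$. Aoyama, Iiduka and Takahashi [1] considered the problem

$$\text{find } x^*\in C \text{ such that } \langle Ax^*,J(x-x^*)\rangle\ge0,\quad\forall x\in C. \tag{1.1}$$

Its solution set is denoted by $S(C,A)$. Following Korpelevich [2] and Yao and Maruster [3], Wu, Yao, Liou and Li [4] proposed the iteration

$$\begin{aligned}y_n&=Q_C[(1-\alpha_n)x_n-\lambda Ax_n],\\ x_{n+1}&=(1-\gamma)x_n+\gamma Q_C[x_n-\lambda Ay_n+\mu(y_n-x_n)].\end{aligned}\tag{1.2}$$

Their strong convergence theorem makes four assumptions on the problem:

- (A1) $E$ is uniformly convex and 2-uniformly smooth, and $J$ is weakly sequentially continuous;
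- (A2) $C$ is nonempty, closed and convex;
- (A3) $A$ is $\alpha$-strongly accretive and $L$-Lipschitz, and $S(C,A)\neq\emptyset$;
- (A4) there is a sunny nonexpansive retraction $Q_C$ of $E$ onto $C$.

If $K$ is the smoothness constant of $E$, then Xu's inequality [5] gives

$$\|(I-\lambda A)x-(I-\lambda A)y\|^2\le(1-2\alpha\lambda+2K^2L^2\lambda^2)\|x-y\|^2. \tag{1.3}$$

Rescaling $A$ does not change (1.1), so we may suppose that $I-A$ is a $\rho$-contraction. Conversely, such an $A$ is $(1-\rho)$-strongly accretive and $(1+\rho)$-Lipschitz. Under (A4), $N$ applications of $Q_C(I-A)$ reduce the error by the factor $\rho^N$.

Outside Hilbert spaces, (A4) is a severe restriction on $C$. Since (A3) already provides a solution, we ask what any method can achieve without (A4). We let $A$ be defined on all of $E$, and we allow evaluations anywhere. Zeros of $A$ can then be found by Picard iteration, so any difficulty must come from solutions with $Ax^*\ne0$.

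For $2<p<\infty$ and $\|x^*\|\le1$, we show that the optimal error bound over all $L_p$ spaces and all $C$ is $\min\{1,\rho\Gamma_p\}^N$ (Theorem 3.2). Against deterministic methods, affine operators suffice for the lower bound. The number $\Gamma_p$ is the sharp one-point extension constant for firmly nonexpansive mappings, and

$$\Gamma_4=\frac{4^{4/3}-1}{4\,(4^{4/3}-4)^{1/4}}=1.0802\ldots \tag{1.4}$$

(Theorem 3.3). Thus, for $p=4$, a dimension-free rate survives the removal of (A4) exactly when $\rho<1/\Gamma_4=0.9257\ldots$. When $\rho\Gamma_p>1$, the cost in $\ell_p^n$ is exponential in $n$ (Theorem 3.4). In that range, every deterministic method can also be made arbitrarily slow on one fixed set, with (A1)–(A3) in force (Theorem 3.5).

In Hilbert space, firmly nonexpansive mappings extend without loss; see [6]. The related extension problems for accretive sets were studied qualitatively by Reich [7]. The passage from moment inequalities to extension theorems is classical [8, 9], and the interpolation estimate in Lemma 2.2 belongs to the same line of work; see Naor and Oleszkiewicz [10]. Resisting oracles and chains of blocks go back to Nemirovski and Yudin [11]. Exponential lower bounds are known for fixed points of mappings with Lipschitz constant above one [12]. In contrast, $\ell_p$-contractions of a cube need only polynomially many evaluations [13]. The main new ingredients here are the polytopes of Lemma 2.4 and the sharp inequality of Lemma 2.5.

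## 2 Preliminaries

A mapping $Q:D\to E$, where $D\subset E$, is *firmly nonexpansive* if

$$\|Qv-Qv'\|^2\le\langle v-v',J(Qv-Qv')\rangle,\quad\forall v,v'\in D.$$

Let $D_C$ be the set of those $v\in E$ for which some $z\in C$ satisfies

$$\langle v-z,J(z-y)\rangle\ge0,\quad\forall y\in C, \tag{2.1}$$

and write $z=Q_Cv$. Condition (A4) says that $D_C=E$; see [4, Lemma 2.2]. The following facts are standard.

**Lemma 2.1** *The mapping $Q_C:D_C\to C$ is well defined and firmly nonexpansive. A point $x^*$ solves* (1.1) *if and only if $x^*-Ax^*\in D_C$ and $x^*=Q_C(x^*-Ax^*)$. If $I-A$ is a contraction, there is at most one solution.*

*Proof* Given two pairs $(v,z)$ and $(v',z')$ satisfying (2.1), take $y=z'$ for the first and $y=z$ for the second, and add. This proves the first assertion. The second restates (1.1), and the third follows because $Q_C$ is nonexpansive. □

From now on, $2<p<\infty$ and $q=p/(p-1)$. In a real $L_p$ space put $J_px=|x|^{p-2}x=\|x\|^{p-2}Jx$.

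All random vectors are defined on finite probability spaces. A prime on a random vector denotes an independent copy, and $\mathbb E'$ is the expectation over that copy. For random vectors $Z$ in $L_p$ and $F$ in $L_q$, put

$$[Z]_p=(\mathbb E\|Z\|^p)^{1/p},\qquad [F]_q=(\mathbb E\|F\|^q)^{1/q},$$

$$\Delta Z=\mathbb E'J_p(Z-Z'),\qquad \mathcal E(Z)=\tfrac12\mathbb E\|Z-Z'\|^p.$$

Since $J_p$ is odd, any jointly distributed $V$ and $Z$ satisfy

$$\mathbb E\langle V,\Delta Z\rangle=\tfrac12\mathbb E\langle V-V',J_p(Z-Z')\rangle. \tag{2.2}$$

In particular, $\mathcal E(Z)=\mathbb E\langle Z,\Delta Z\rangle$. Define

$$\Gamma(Z)=\frac{\min_y[Z-y]_p\,[\Delta Z]_q}{\mathcal E(Z)},\qquad \Gamma_p=\sup\Gamma(Z), \tag{2.3}$$

where the supremum is over all $d$ and all nonconstant random vectors $Z$ in $\ell_p^d$.

The quotient is invariant under translation and scaling. We may therefore assume that $Z$ is *centered*, meaning that $\mathbb EJ_pZ=0$. The minimum is then attained at $y=0$.

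**Lemma 2.2** *With $h=2^{p-2}$, we have*

$$1<\max_{0\le s\le1}\frac{(1+(h^q-1)s)^{1/q}}{1+(h-1)s}\le\Gamma_p\le2^{1-2/p}. \tag{2.4}$$

*Moreover, $\Gamma_p\to2$ as $p\to\infty$.*

*Proof* Suppose a scalar variable $\xi$ takes the values $\pm a$ with probability $\epsilon$ each and is zero otherwise. Then

$$\Delta\xi=\big(1+\epsilon(2^{p-1}-2)\big)J_p\xi.$$

Let $Z$ have two such coordinates, the first with $\epsilon=1/2$ and $p$th moment $s$, the second with $\epsilon\to0$ and $p$th moment $1-s$. Then $\Gamma(Z)$ tends to the quotient in (2.4). By Jensen's inequality this quotient exceeds one for $0<s<1$. For large $p$, the choice $s=p/h$ makes it at least $h^{1/p}p^{1/q}/(1+p)$, which tends to $2$.

For the upper bound, consider the operator

$$G\mapsto\tfrac12\mathbb E'\big(G(\omega,\omega')-G(\omega',\omega)\big).$$

It has norm at most one on $L_1$ and $L_\infty$. Its adjoint is $g\mapsto\frac12(g-g')$, so its norm on $L_2$ is at most $2^{-1/2}$. By the Riesz–Thorin theorem, its norms on $L_p$ and $L_q$ are at most $2^{-1/p}$. Applying it coordinatewise to $Z-Z'$ and $J_p(Z-Z')$, we get

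$$[Z-\mathbb EZ]_p[\Delta Z]_q\le2^{-2/p}\cdot2\mathcal E(Z).\qquad\square$$

**Lemma 2.3** *Let $E$ be an $L_p$ space, let $Q:D\to E$ be firmly nonexpansive, and let $u\in E$. Then there is $y\in E$ such that*

$$\|y-Qv\|\le\Gamma_p\|u-v\|,\quad\forall v\in D. \tag{2.5}$$

*Proof* The inequality $\Gamma(Z)\le\Gamma_p$ holds for random vectors in $E$. Indeed, finitely many simple functions lie in a copy of $\ell_p^d$ spanned by disjoint indicators, and $\Gamma(Z)$ depends continuously on the values of $Z$.

Fix $v_1,\dots,v_m\in D$. Let $V$ have any distribution on these points, and put $Z=QV$. Firm nonexpansiveness and (2.2) give

$$\mathcal E(Z)\le\mathbb E\langle V-u,\Delta Z\rangle\le[V-u]_p[\Delta Z]_q.$$

Hence $\min_y[Z-y]_p\le\Gamma_p[V-u]_p$, which is also true when $Z$ is constant.

The minimizer lies in the weakly compact ball $B$ of radius $2\max_i\|Qv_i\|$ about zero. Thus, with $\pi$ ranging over probability vectors,

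$$\max_\pi\min_{y\in B}\sum_i\pi_i\big(\|y-Qv_i\|^p-\Gamma_p^p\|u-v_i\|^p\big)\le0.$$

The sum is affine in $\pi$, and it is convex and weakly lower semicontinuous in $y$. By the minimax theorem, one point $y$ satisfies (2.5) for $v_1,\dots,v_m$. The weakly compact balls defined by (2.5) therefore have the finite intersection property, so they have a common point. □

The next lemma realizes a nearly extremal distribution in (2.3) at the vertices of a polytope. Inequality (2.1) must hold against every point of the polytope, and it is not convex in $y$. An auxiliary block of coordinates reduces it to inequalities along edges.

**Lemma 2.4** *Let $1\le\gamma<\Gamma_p$ and $0<r<1$. There are positive constants $c,k,B,n_0$ with the following property. For each $n\ge n_0$ there are $M\ge e^{cn}$ and points $u,z_i,v_i\in\ell_p^n$, $1\le i\le M$, such that, with $P=\operatorname{conv}\{0,z_1,\dots,z_M\}$:*

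(a) *$\|z_i\|\le1$, $\|v_i-u\|\le1/\gamma$ and $\|u\|\le B$;*

(b) *$v_i\in D_P$ and $Q_Pv_i=z_i$;*

(c) *each $y\in\ell_p^n$ satisfies $\|y-z_i\|<r$ for at most $k$ indices $i$.*

*Proof* **Step 1: constants.** Choose a centered $Z$ in some $\ell_p^d$ with $\Gamma(Z)>\gamma$, scaled so that $r<[Z]_p<1$. Let $V$ be a positive multiple of $|\Delta Z|^{q-1}\operatorname{sgn}\Delta Z$, taken coordinatewise, with

$$[Z]_p/\Gamma(Z)<[V]_p<1/\gamma.$$

Then $\mathbb E\langle V,\Delta Z\rangle=[V]_p[\Delta Z]_q>\mathcal E(Z)$, that is,

$$\mathbb E\langle V-Z,J_p(Z-Z')\rangle>0. \tag{2.6}$$

Fix $r_1$ and $\delta>0$ with $r<r_1<[Z]_p<1-\delta$ and $[V]_p<1/\gamma-\delta$. Put

$$\sigma=r_1^{p-1}(r_1-r),\quad \eta=\frac{\sigma^2}{8d},\quad \kappa_1=\min\{1,p-2\},\quad \kappa_2=\max\{1,p-2\}.$$

Choose an integer $b$ so large that $\tau=2/b$ satisfies $\kappa_1(1-2\tau)-\kappa_2\tau\ge\kappa_1/2$.

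**Step 2: sampling.** Let $W$ be uniform on $\{1,\dots,b\}$. Take independent copies $(Z_{il},V_{il},W_{il})$ of $(Z,V,W)$ for $i\le M$ and $l\le m$. Set

$$\zeta_i=m^{-1/p}(Z_{il})_{l\le m},\qquad \nu_i=m^{-1/p}(V_{il})_{l\le m},$$

$$G_{il}=J_pZ_{il},\qquad S_i=\{(l,W_{il}):l\le m\}.$$

We require, for all $i\ne j$,

$$r_1\le\|\zeta_i\|\le1-\delta,\qquad\|\nu_i\|\le1/\gamma-\delta, \tag{2.7}$$

$$\langle\nu_i-\zeta_i,J_p(\zeta_i-\zeta_j)\rangle\ge0,\qquad \frac1m\sum_lG_{il}\cdot G_{jl}\le\eta,\qquad |S_i\cap S_j|\le\tau m. \tag{2.8}$$

After taking $p$th powers in (2.7), each requirement bounds an average of $m$ independent, identically distributed, bounded variables. In each case the mean satisfies the bound strictly. For (2.8), this follows from (2.6), from $\mathbb EJ_pZ=0$, and from $1/b<\tau$.

By Hoeffding's inequality, each requirement fails with probability at most $e^{-c_1m}$, where $c_1>0$ does not depend on $m$. There are at most $6M^2$ requirements. For large $m$ and $M=\lceil e^{c_1m/3}\rceil$, we can therefore fix an outcome satisfying all of them.

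In $\ell_p^{mb}$ put $a_i=m^{-1/p}\mathbf 1_{S_i}$ and $e=m^{-1/p}\mathbf 1$. In $\ell_p^{m(d+b)}$ define

$$z_i=(\zeta_i,\delta a_i),\quad u=(0,te),\quad v_i=(\nu_i,\delta a_i+te),\quad\text{where } t=\frac{(p-1)2^{p+1}}{\kappa_1\delta^{p-1}}.$$

Since $\|a_i\|=1$, property (a) holds with $B=tb^{1/p}$.

**Step 3: proof of (b).** Put $z_0=0$, $\zeta_0=0$, $a_0=0$ and $S_0=\emptyset$. Fix $i\ge1$ and a convex combination $y=\sum_{j\ge0}\lambda_jz_j$. We must show that $\langle v_i-z_i,J_p(z_i-y)\rangle\ge0$.

The case $\lambda_i=1$ is trivial. Otherwise we may divide $z_i-y$ by $1-\lambda_i$, and so assume that $\lambda_i=0$. The expression equals $\Phi+t\delta^{p-1}\Psi$, where

$$\Phi=\Big\langle\nu_i-\zeta_i,J_p\Big(\zeta_i-\sum_j\lambda_j\zeta_j\Big)\Big\rangle,\qquad\Psi=\Big\langle e,J_p\Big(a_i-\sum_j\lambda_ja_j\Big)\Big\rangle.$$

Let $j_*$ maximize $\lambda_j$ among $j\notin\{0,i\}$, and put $\epsilon=1-\lambda_{j_*}$. Then

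$$\Big\|\sum_j\lambda_j\zeta_j-\zeta_{j_*}\Big\|\le2\epsilon,\qquad \|\nu_i-\zeta_i\|\le2.$$

By Hölder's inequality applied to its derivative, $J_p$ is $(p-1)2^{p-2}$-Lipschitz on the ball of radius two. Hence (2.8) gives

$$\Phi\ge-(p-1)2^p\epsilon. \tag{2.9}$$

Now put $\pi=\sum_j\lambda_j\mathbf 1_{S_j}$ and $\varphi(s)=s-s^{p-1}$. The entries of $\pi$ lie in $[0,1]$ and sum to $(1-\lambda_0)m$. Therefore

$$m\Psi=\sum_{S_i}(1-\pi)^{p-1}-\sum_{S_i^c}\pi^{p-1}=\lambda_0m+\sum_{S_i^c}\varphi(\pi)-\sum_{S_i}\varphi(1-\pi).$$

On $[0,1]$ we have $\kappa_1s(1-s)\le\varphi(s)\le\kappa_2s(1-s)$. Moreover,

$$\pi(1-\pi)=\sum_{j\ge1}\ \sum_{l\ge0,\ l\ne j}\lambda_j\lambda_l\mathbf 1_{S_j\setminus S_l}.$$

In every nonzero term, $j$ and $l$ differ from $i$. By (2.8), the set $S_j\setminus S_l$ then has at least $(1-2\tau)m$ points outside $S_i$ and at most $\tau m$ points inside $S_i$. Consequently,

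$$\Psi\ge\lambda_0+\frac{\kappa_1}2\sum_{j\ge1}\lambda_j(1-\lambda_j)\ge\lambda_0+\frac{\kappa_1}2(1-\lambda_0)\epsilon\ge\frac{\kappa_1}2\epsilon.$$

Together with (2.9) and the choice of $t$, this proves (b).

**Step 4: proof of (c).** Suppose that $\|y-z_i\|<r$ for all $i$ in a nonempty set $\mathcal I$. Write the first block of $y$ as $\bar y=m^{-1/p}(Y_l)_{l\le m}$. Then $\|\bar y\|\le2$, and so $m^{-1}\sum_l|Y_l|^2\le4d$, where $|\cdot|$ is the Euclidean norm. For $i\in\mathcal I$,

$$\frac1m\sum_lY_l\cdot G_{il}=\langle\bar y,J_p\zeta_i\rangle\ge\|\zeta_i\|^{p-1}(\|\zeta_i\|-r)\ge\sigma.$$

Average over $\mathcal I$, and apply the Cauchy–Schwarz inequality and (2.8). With $g=\max|J_pZ|^2$, we obtain

$$\sigma^2\le4d\big(g/|\mathcal I|+\eta\big).$$

Thus $|\mathcal I|\le k:=g/\eta$.

Finally, for large $n$ take $m=\lfloor n/(d+b)\rfloor$ and append zero coordinates. This preserves (a)–(c). □

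**Lemma 2.5** *Let $\xi$ be a real random variable with moments $m_j=\mathbb E\xi^j$, and suppose that $m_3=0$. Put $f(s)=\mathbb E(s-\xi)^3$. Then*

$$\mathbb E\,\xi f(\xi)=m_4+3m_2^2,\qquad \mathbb E|f(\xi)|^{4/3}\le m_4+(4^{4/3}-1)m_2^2.$$

*Proof* By homogeneity, assume that $m_2=1$, the case $\xi=0$ being trivial. Write $\mu=m_1\in[-1,1]$. Then $f(s)=s^3-3\mu s^2+3s$, which gives the identity.

Put $c=4^{4/3}-6$, so that $0.349<c<0.35$. We claim that, for every real $s$,

$$|f(s)|^{4/3}\le s^4+4s^2(1-\mu s)+(1-\mu s)^2+(c+\mu^2)s^2-c\mu s(1-\mu s). \tag{2.10}$$

At $s=\xi$, the right side has expectation

$$m_4+4+(1-\mu^2)+(c+\mu^2)=m_4+4^{4/3}-1,$$

so the claim implies the lemma.

The claim is clear for $s=0$. For $s\ne0$, put $w=s^{-2}$, $x=\mu/s$ and $t=w-x$. Then $w\ge x^2$, and hence $t\ge-1/4$. After division by $s^4$, inequality (2.10) becomes $(1+3t)^{4/3}\le\Pi$, where

$$\Pi=1+(4+c)t+t^2+x^2+c(1-t)x. \tag{2.11}$$

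Substituting $x=w-t$, we also have

$$\Pi=1+4t+(2+c)t^2+w\big(c-(2+c)t\big)+w^2. \tag{2.12}$$

Taylor's formula gives $(1+3t)^{4/3}=1+4t+t^2\psi(t)$, where

$$\psi(t)=4\int_0^1(1-a)(1+3at)^{-2/3}\,da.$$

The function $\psi$ is decreasing, with $\psi(-1/4)=4^{2/3}$ and $\psi(0)=2$.

*Case 1: $-1/4\le t<0$.* Here $x=w-t>|t|$, so $w\ge t^2$. By (2.12), $\Pi\ge1+4t+(2+2c)t^2$. This suffices because $2+2c>8/3>4^{2/3}\ge\psi(t)$.

*Case 2: $0\le t\le1/7$.* Since $c>1/3$, we have $c-(2+c)t\ge0$. Now (2.12) and $\psi(t)\le2$ give the claim.

*Case 3: $t\ge1/7$.* Complete the square in $x$ in (2.11) and use $c^2/4<1/32$. It is then enough to show that

$$H(t)=1+(4+c)t+t^2-\tfrac1{32}(1-t)^2-(1+3t)^{4/3}\ge0.$$

We have $H(1)=H'(1)=0$. The function $H''(t)=\frac{31}{16}-4(1+3t)^{-2/3}$ is increasing and is positive at $t=1$. So for some $t_0\in[1/7,1)$, the function $H$ is concave on $[1/7,t_0]$ and convex on $[t_0,\infty)$.

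Convexity gives $H\ge0$ on $[t_0,\infty)$. Also,

$$H(1/7)>1.641-0.023-1.61>0,$$

so concavity gives $H\ge0$ on $[1/7,t_0]$. □

## 3 Main results

We first fix the class of problems and the permitted methods. We then give an algorithm and prove matching lower bounds.

### 3.1 Assumptions on the problem

Let $C\subset E$ be nonempty, closed and convex, and let $0<\rho<1$. We write $A\in\mathcal A_\rho(C)$ if:

- (B1) $A$ maps $E$ into $E$, and $T=I-A$ is $\rho$-Lipschitz;
- (B2) problem (1.1) has a solution $x^*$ with $\|x^*\|\le1$.

These conditions imply (A3), and the solution is unique by Lemma 2.1. Every space $\ell_p^n$ satisfies (A1).

### 3.2 Restrictions on the methods

- (M1) A *deterministic method* knows $E$, $C$ and $\rho$. It produces points $y_1,y_2,\ldots\in E$, where $y_{t+1}$ is an arbitrary function of $Ay_1,\dots,Ay_t$. Its error after $N$ evaluations is $\|y_{N+1}-x^*\|$.
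- (M2) A *randomized method* is a deterministic method chosen at random, independently of $A$, with measurable error.

Only evaluations of $A$ are counted. In particular, (M1) covers (1.2) with any parameters and with any mapping depending on $C$ in place of $Q_C$.

**Algorithm 3.1** Let $E$ be an $L_p$ space. For each $u\in E$, let $R_Cu$ be a point supplied by Lemma 2.3 for $Q_C:D_C\to C$. Set $x_0=0$ and

$$x_{n+1}=R_C(x_n-Ax_n),\quad n\ge0. \tag{3.1}$$

The mapping $R_C$ depends only on $C$, and it equals $Q_C$ when (A4) holds. We make no claim about the cost of computing it.

**Theorem 3.2** *Let $2<p<\infty$, $0<\rho<1$ and $N\ge1$.*

(i) *In every $L_p$ space, for every $C$ and every $A\in\mathcal A_\rho(C)$, the iteration* (3.1) *satisfies $\|x_N-x^*\|\le(\rho\Gamma_p)^N$. The output $0$ has error at most one.*

(ii) *For each $\varepsilon<\min\{1,\rho\Gamma_p\}^N$, there is a polytope $C\ni0$ in a finite-dimensional $\ell_p$ space with the following properties. After $N$ evaluations, every randomized method has expected error greater than $\varepsilon$ for some $A\in\mathcal A_\rho(C)$. Every deterministic method has error greater than $\varepsilon$ for some affine $A\in\mathcal A_\rho(C)$.*

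*Proof* By Lemma 2.1, $x^*=Q_CTx^*$. Hence

$$\|x_{n+1}-x^*\|\le\Gamma_p\|Tx_n-Tx^*\|\le\rho\Gamma_p\|x_n-x^*\|,$$

which proves (i).

For (ii), choose $\gamma\in[1,\Gamma_p)$ and $r\in(0,1)$ such that $\theta=\min\{1,\rho\gamma r\}$ satisfies $r\theta^N>\varepsilon$. For $m>N$, let $s_1,\dots,s_m>0$ satisfy $s_{j+1}=\theta s_j$ and $\sum_js_j^p=1$. As $m\to\infty$, we have $\sum_{j>N}s_j^p\to\theta^{Np}$. Fix $m$ so that

$$\varepsilon_1:=r\Big(\sum_{j>N}s_j^p\Big)^{1/p}>\varepsilon.$$

Apply Lemma 2.4 with $\gamma$, a radius $r'\in(r,1)$, and a large $n$. In $\ell_p^{mn}$ put

$$C=s_1P\times\dots\times s_mP.$$

*The operators.* Suppose we are given indices $i_1,\dots,i_m$ and $(1/r)$-Lipschitz functions $\chi_j:\ell_p^n\to\mathbb R$ with $\chi_j(z_{i_j})=1$. Define $T$ block by block:

$$(Tx)^{(1)}=s_1v_{i_1},\qquad (Tx)^{(j+1)}=s_{j+1}\Big(u+\chi_j\big(x^{(j)}/s_j\big)(v_{i_{j+1}}-u)\Big). \tag{3.2}$$

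Block $j+1$ depends only on $x^{(j)}$, with Lipschitz constant at most $\theta/(\gamma r)\le\rho$. Thus $T$ is $\rho$-Lipschitz.

The point $x^*=(s_jz_{i_j})_j$ has norm at most one, and $Tx^*=(s_jv_{i_j})_j$. Since $J_p$ acts blockwise, Lemma 2.4(b) gives $x^*=Q_CTx^*$. Therefore $A=I-T\in\mathcal A_\rho(C)$.

*An auxiliary run.* Let $T_t$ be obtained from $T$ by replacing each block $j>t$ with the constant $s_ju$. Run a deterministic method, answering its $t$th query $y_t$ with $y_t-T_ty_t$. Then $y_t$ depends only on the pairs $(i_j,\chi_j)$ with $j<t$. Suppose that

$$\chi_j\big(y_t^{(j)}/s_j\big)=0\quad\text{whenever } t\le N+1\text{ and } t\le j\le m. \tag{3.3}$$

Then $Ty_t=T_ty_t$, so the auxiliary run is the true run on $A$. The Lipschitz bound on $\chi_j$ also gives

$$\|y_{N+1}^{(j)}-s_jz_{i_j}\|\ge rs_j,\quad j>N.$$

The error is therefore at least $\varepsilon_1$. It remains to arrange (3.3).

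*Randomized methods.* Choose the $i_j$ independently and uniformly, and set

$$\chi_j(x)=\max\{0,1-\|x-z_{i_j}\|/r\}.$$

For $j\ge t$, the point $y_t$ is independent of $i_j$. By Lemma 2.4(c), condition (3.3) fails with probability at most $(N+1)mk/M$.

For large $n$, every deterministic method thus has average error at least

$$\big(1-(N+1)mk/M\big)\varepsilon_1>\varepsilon$$

over this finite family of operators. Averaging over the random choice of method proves the first assertion of (ii).

*Affine operators.* Take $n$ so large that also

$$M>k\big(1+4/(r'-r)\big)^{N+1}.$$

Let $F\subset\ell_p^n$ be a subspace of dimension at most $N+1$. Its ball of radius two has an $(r'-r)$-net with at most $(1+4/(r'-r))^{N+1}$ points. If $\operatorname{dist}(z_i,F)<r$, then $z_i$ is at distance less than $r'$ from a net point. By Lemma 2.4(c), some $i$ therefore has $\operatorname{dist}(z_i,F)\ge r$. The Hahn–Banach theorem gives a linear functional of norm at most $1/r$ that vanishes on $F$ and equals one at $z_i$.

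For $j=1,\dots,m$ in turn, choose $(i_j,\chi_j)$ in this way for

$$F=\operatorname{span}\{y_t^{(j)}:t\le\min\{j,N+1\}\}.$$

These points are determined by the earlier choices. Then (3.3) holds, and the mapping (3.2) is affine. □

**Theorem 3.3** *For $2<p<\infty$, $\Gamma_p$ is the least constant for which Lemma 2.3 holds in all the spaces $\ell_p^n$. This remains true if only the mappings $Q_P$ of polytopes $P$ are considered. For $p=4$, its value is given by* (1.4).

*Proof* Suppose that $\Gamma'$ is an admissible constant. Apply it to $Q_P$ and $u$ from Lemma 2.4, with $M>k$. We obtain a point within $\Gamma'/\gamma$ of every $z_i$, so (c) forces $\Gamma'\ge\gamma r$. Letting $\gamma\to\Gamma_p$ and $r\to1$ gives $\Gamma'\ge\Gamma_p$.

Now let $p=4$, and let $Z=(\xi_1,\dots,\xi_d)$ be centered with $[Z]_4=1$. Each coordinate has third moment zero. Put

$$\beta=4^{4/3}-1,\qquad s=\sum_j(\mathbb E\xi_j^2)^2\in[0,1].$$

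Summing Lemma 2.5 over the coordinates gives

$$\Gamma(Z)\le\frac{(1+\beta s)^{3/4}}{1+3s}.$$

This is the quotient in (2.4) with $h=4$, so $\Gamma_4$ equals its maximum over $s\in[0,1]$. The maximum is attained at $s=(\beta-4)/\beta$ and equals $\beta/(4(\beta-3)^{1/4})$. □

**Theorem 3.4** *Let $2<p<\infty$, $1/\Gamma_p<\rho<1$ and $0<\varepsilon<1$. There is $c'>0$ such that, for all large $n$, some polytope $C\subset\ell_p^n$ has the following property. If a randomized method with $N$ evaluations has error at most $\varepsilon$ with probability at least $1/2$ for every $A\in\mathcal A_\rho(C)$, then $N\ge e^{c'n}$.*

*Conversely, $\big(1+\frac4{\varepsilon(1-\rho)}\big)^n$ evaluations suffice for every closed convex $C\subset\ell_p^n$.*

*Proof* Apply Lemma 2.4 with $r>\varepsilon$ and $\rho\gamma r\ge1$. Put $C=P$ and

$$T_ix=u+\max\{0,1-\|x-z_i\|/r\}(v_i-u). \tag{3.4}$$

Then $A_i=I-T_i$ belongs to $\mathcal A_\rho(C)$ and has solution $z_i$. Outside the open ball of radius $r$ about $z_i$, it agrees with $A_0x=x-u$.

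Run a deterministic method on $A_0$. Its first $N+1$ points meet at most $k(N+1)$ of these balls. For every other $i$, the run on $A_i$ is the same and has error at least $r$. Averaging over $i$ and over the random choice of method gives $k(N+1)/M\ge1/2$. This proves the lower bound.

For the converse, evaluate $A$ on a $\delta$-net of the unit ball with at most $(1+2/\delta)^n$ points, where $\delta=\varepsilon(1-\rho)/2$. Output the solution $z$ for any $I-\widetilde T\in\mathcal A_\rho(C)$ that is consistent with the answers. If $y$ is a net point within $\delta$ of $x^*$, Lemma 2.1 gives

$$\|z-x^*\|\le\|\widetilde Tz-Tx^*\|\le\rho\|z-y\|+\rho\|y-x^*\|\le\rho\|z-x^*\|+2\delta.$$

Hence $\|z-x^*\|\le\varepsilon$. □

**Theorem 3.5** *Let $2<p<\infty$ and $1/\Gamma_p<\rho<1$. The space $E=(\bigoplus_{n\ge1}\ell_p^n)_{\ell_2}$ satisfies* (A1)*, and it contains a bounded closed convex set $C$ with the following property. For every deterministic method and every positive sequence $\varepsilon_N\to0$, there is $A\in\mathcal A_\rho(C)$ such that*

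$$\|y_N-x^*\|\ge\varepsilon_N\quad\text{for all sufficiently large }N.$$

*Proof* An $\ell_2$-sum of spaces with a common modulus of convexity is uniformly convex [14]. The mapping $J$ acts blockwise on $E$. Summing the $\ell_p$ inequality [5]

$$\|x+y\|^2\le\|x\|^2+2\langle y,Jx\rangle+(p-1)\|y\|^2$$

shows that $E$ is 2-uniformly smooth. A bounded sequence in $E$ or $E^*$ converges weakly exactly when each of its blocks converges. Since $J$ preserves norms and is continuous on each block, it is weakly sequentially continuous. This proves (A1).

Choose $\gamma$ and $r$ as in Lemma 2.4 with $\rho\gamma r\ge1$. Write $P_n$, $u_n$ and $M_n$ for the resulting objects in dimension $n$. Partition the integers $n\ge n_0$ into infinite sets $I_1,I_2,\dots$. Let $C$ consist of those $x$ in the unit ball for which $x^{(n)}=0$ when $n<n_0$, and $x^{(n)}\in2^{-j}P_n$ when $n\in I_j$.

Given $(\varepsilon_N)$, choose $N_1<N_2<\cdots$ such that $\varepsilon_N\le2^{-j-1}r$ for $N>N_j$. Then choose $n_j\in I_j$ with $M_{n_j}>kN_j$.

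Let $T^{[1]}$ be the constant mapping with value $2^{-j}u_{n_j}$ in block $n_j$, for each $j$, and zero elsewhere. Given $T^{[j]}$, generate the first $N_j$ points of the method on $I-T^{[j]}$. By Lemma 2.4(c), there is a vertex $z_{i_j}$ of $P_{n_j}$ with

$$\|y_N^{(n_j)}-2^{-j}z_{i_j}\|\ge2^{-j}r,\quad N\le N_j. \tag{3.5}$$

Obtain $T^{[j+1]}$ by replacing block $n_j$ with $2^{-j}T_{i_j}(2^jx^{(n_j)})$, where $T_{i_j}$ is given by (3.4). By (3.5), this changes no answer at the first $N_j$ points. By induction, no later replacement changes these answers either.

Let $T$ be the blockwise limit. Its block $n_j$ has norm at most $2^{-j}(B+1)$, so $T$ maps $E$ into $E$. It is $\rho$-Lipschitz because it acts on each block separately with that constant.

Let $x^*$ have blocks $2^{-j}z_{i_j}$ in the positions $n_j$ and zeros elsewhere. Then $x^*\in C$, and Lemma 2.4(b) shows that it solves (1.1) for $A=I-T$. The run on $A$ satisfies (3.5) for every $j$. For $N_j<N\le N_{j+1}$, we conclude that

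$$\|y_N-x^*\|\ge2^{-j-1}r\ge\varepsilon_N.\qquad\square$$

**Remark 3.6** The lower bound of Theorem 3.4 survives if the method may also request, at unit cost, the exact solution of (1.1) on any sunny nonexpansive retract, for $A$ or for $x\mapsto x-a+\lambda Ax$ with $a\in E$ and $\lambda>0$. These solutions exist and are unique by (1.3). If the answer for $A_0$ lies outside the $i$th ball, it is also the answer for $A_i$, so the same count applies. Thus neither resolvents nor exact solutions of these subproblems remove the exponential cost.

**Remark 3.7** In the notation of (A3), we may take $L/\alpha=(1+\rho)/(1-\rho)$. For $p=4$, Theorems 3.4 and 3.5 therefore apply with $\rho=13/14$ and $L/\alpha=27$. By Lemma 2.2, they apply with any prescribed ratio $L/\alpha>3$ once $p$ is large. The threshold is sharp in $\rho$; we do not claim that it is sharp in $L/\alpha$. We have also not obtained a closed form for $\Gamma_p$ when $p\ne4$.
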